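# Universality of Computational-Statistical Gaps in Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian single-index model, the label depends on the input only through one hidden direction. Damian, Pillaud-Vivien, Lee and Bruna showed that statistical query and low-degree algorithms need about $d^{k^\star/2}$ samples to find this direction, where $k^\star$ is the generative exponent. For general polynomial-time algorithms, this leaves a separate conjecture for every link function.

We show that, under random label noise, one link suffices. For each $k\ge3$ there is a smooth link whose noisy samples can be converted into noisy samples of *any* model of exponent at least $k$ whose label distribution is constant outside a bounded interval. The reduction is exact, preserves the dimension and the hidden direction, uses $O(1)$ inputs per output, and keeps the signal at constant strength. Reducibility is governed by a numerical semigroup whose least element is the generative exponent. When the semigroup condition fails, $\Omega(\sqrt d)$ inputs per output are necessary. The same lower bound applies to reductions from symmetric Non-Gaussian Component Analysis to single-index models. With input noise and polylogarithmic losses, our positive result extends to all single-index models.

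## 1 Introduction

### 1.1 Problem Setup

We study how the difficulty of finding a hidden direction in Gaussian data depends on the way the labels are generated. Let $\gamma$ denote both the standard Gaussian measure on $\mathbb R$ and its density.

**Definition 1.1 (Single-Index Model).** A *model* is the law $P$ of a pair $(Z,Y)$ of dependent real random variables with $Z\sim\gamma$. For $w\in S^{d-1}$, we write $P_w$ for the law of $(X,Y)$, where $X=Zw+(I-ww^\top)\xi$ and $\xi\sim N(0,I_d)$ is independent of $(Z,Y)$. We identify a link $\sigma:\mathbb R\to\mathbb R$ with the model $(Z,\sigma(Z))$.

Let $P_Y$ be the law of the label and $\mu_y$ the law of $Z$ given $Y=y$. With $h_j$ the normalized Hermite polynomials, set $\zeta_j(y)=\int h_j\,d\mu_y$. The *generative exponent* $k^\star(P)$ of [DPLB24] is the least $j\geq1$ such that $\zeta_j\neq0$ in $L^2(P_Y)$.

An algorithm *learns* $P$ if, for every $w$, it maps i.i.d. samples from $P_w$ to a unit vector $\hat w$ with $|\hat w\cdot w|\ge0.9$, with probability $1-o(1)$.

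Lattice algorithms solve some noiseless problems of this kind below the statistical query threshold [SZB21, ZSWB22, DK22]. Hardness is therefore conjectured in the presence of noise.

**Definition 1.2 (Noise).** For $\varepsilon\in(0,1]$, the model with *label noise* is
$$P^\varepsilon=\varepsilon P+(1-\varepsilon)\,\gamma\otimes P_Y .$$
The label is kept with probability $\varepsilon$ and resampled otherwise. For $\rho\in(0,1]$, the model with *input noise* $U_\rho P$ is the law of $(\rho Z+\sqrt{1-\rho^2}\,G,\,Y)$, where $G\sim\gamma$ is independent.

Label noise is the analogue of random classification noise [AL88], for which statistical queries were introduced [Kea98].

**Definition 1.3 (Reduction).** A *reduction from $P$ to $Q$ with $m$ inputs and error $\delta$* is a randomized map, not depending on $w$, that sends $m$ independent samples from $P_w$ to one sample whose law is within total variation $\delta$ of $Q_w$, for every $w$. It is *exact* if $\delta=0$.

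We use real arithmetic. Scalar objects attached to the models, such as $\zeta_j$ or a fixed sampling rule acting on a bounded number of labels, are available at unit cost.

**Definition 1.4.** A model is *compact* if the law of $Y$ given $Z=z$ is the same for all sufficiently large $|z|$. It is *even* if $(-Z,Y)$ has the law of $(Z,Y)$. A link is *finite* if all its level sets, with at most one exception, are finite.

The smooth links of prescribed exponent in [DPLB24, Section 5] are compact and finite. They remain compact when the label is passed through any channel, such as additive Gaussian noise. The link $z^2e^{-z^2}$ is finite.

### 1.2 Background and Related Work

For $k^\star\ge3$, [DPLB24] gives a polynomial-time algorithm that uses $O(d^{k^\star/2})$ samples, with matching statistical query (SQ) and low-degree lower bounds. Information-theoretically, $O(d)$ samples suffice. The theory has been extended to multi-index models [DLB25]. For the related problem of Non-Gaussian Component Analysis (NGCA) [DKS17], there are also lower bounds against sum-of-squares [DKPP24], polynomial threshold tests [DKLP25] and memory-bounded algorithms [DH24].

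Each of these lower bounds concerns a restricted class of algorithms. They leave open the possibility that an efficient algorithm exploits the special form of one link and says nothing about other links of the same exponent. Excluding this requires reductions.

Highly oscillatory periodic links are hard under lattice assumptions [BRST21, SZB21], but these links vary with $d$. Universality theorems are known for submatrix detection [BBH19] and sparse mixtures [BB20], and [BH26] relates noisy $k$-XOR to tensor PCA. On the hypercube, noisy juntas reduce to noisy parities [FGKP09].

The closest work is by Lou, Bresler and Pananjady [LBP24, LBP25]. They reduce mixtures of linear regressions to phase retrieval and to sparse models with even links by transforming the responses. We borrow their strategy of first finding a signed kernel and then converting it into a Markov kernel. Our reductions also combine the inputs of several samples, and they apply at every exponent $k^\star\geq 3$.

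Finally, [DPLB24, Section 3.4] reduces single-index models to NGCA and asks whether a reduction exists in the opposite direction.

### 1.3 Summary of Main Results

Let $S(P)$ be the additive semigroup generated by the degrees $j\geq1$ with $\zeta_j\ne0$. Our first result shows that inclusion of these semigroups yields a reduction.

**Theorem 1.5 (informal version of Theorem 3.1).** *Let $\sigma$ be a finite link with $k^\star\ge3$ and $Q$ a compact model with $S(Q)\subseteq S(\sigma)$. Then $\sigma$ with any constant label noise reduces exactly, with $O(1)$ inputs, to $Q$ with some constant label noise.*

There are smooth links with $S=\{k,k+1,\dots\}$. If one of them needs $d^{k/2-o(1)}$ samples under constant label noise, then so does every compact model of exponent $k$. This implication holds for all polynomial-time algorithms.

Our second result shows that the semigroup condition is necessary, and addresses the question about NGCA.

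**Theorem 1.6 (informal version of Theorems 4.1 and 4.2).** *With $o(\sqrt d)$ inputs, a compact model $P$ with $k^\star\geq3$ reduces to $Q$ only if $S(Q)\subseteq S(P)$, and symmetric NGCA does not reduce to any fixed single-index model.*

Our last result removes all regularity assumptions.

**Theorem 1.7 (informal version of Theorem 5.1 and Corollary 5.2).** *For polynomial-time algorithms that tolerate input noise, the optimal sample exponent of an arbitrary model $P$ depends only on $S(P)$.*

**Notations.** $L^\infty_c$ is the space of bounded, compactly supported functions on $\mathbb R$. We identify a function $f$ with the signed measure $f(z)\,dz$. Constants $c,C$ never depend on $d$.

**Hermite Polynomials.** The $h_j$ form an orthonormal basis of $L^2(\gamma)$ and satisfy $\sum_j h_j(z)t^j/\sqrt{j!}=e^{tz-t^2/2}$.

## 2 The Generative Semigroup

Let us first see what happens when samples are combined linearly. Take independent samples $(X_i,Y_i)_{i\le m}$ from $P_w$. Choose $a\in\mathbb R^m$ with $|a|\le1$ and a new label $Y'$, using only the labels and independent randomness. Set
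$$X'=\sum_i a_iX_i+\sqrt{1-|a|^2}\,\xi,\qquad \xi\sim N(0,I_d).\tag{1}$$
The component of $X'$ orthogonal to $w$ is standard Gaussian and independent of $(w\cdot X',Y')$. Hence the output has law $Q_w$ if and only if $(w\cdot X',Y')\sim Q$.

Given the labels $y=(y_1,\dots,y_m)$ and $a$, the projection $w\cdot X'$ has law
$$\nu_{y,a}:=\operatorname{Law}\Big(\sum_i a_iZ_i+\sqrt{1-|a|^2}\,G\Big),$$
where the $Z_i\sim\mu_{y_i}$ and $G\sim\gamma$ are independent. Comparing coefficients in the Hermite generating function gives
$$\int h_n\,d\nu_{y,a}=\sum_{\alpha_1+\dots+\alpha_m=n}\sqrt{\frac{n!}{\alpha_1!\cdots\alpha_m!}}\ \prod_i a_i^{\alpha_i}\zeta_{\alpha_i}(y_i).\tag{2}$$
Thus degrees add, which motivates the following definition.

**Definition 2.1 (Generative Semigroup).** Let $D(P)=\{j\ge1:\zeta_j\ne0\text{ in }L^2(P_Y)\}$. The *generative semigroup* $S(P)$ is the set of nonempty finite sums of elements of $D(P)$.

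Its least element is $k^\star(P)$, and neither form of noise changes it. By (2),
$$\int h_n\,d\nu_{y,a}=0\qquad\text{for } n\notin S(P)\cup\{0\}.\tag{3}$$

Apart from a parity constraint, the semigroup misses only finitely many degrees.

**Proposition 2.2.** *The greatest common divisor of $S(P)$ is $2$ if $P$ is even and $1$ otherwise. In particular, $S(P)$ contains all sufficiently large even integers.*

The construction of [DPLB24, Section 5], started from a generic point, has the largest semigroup compatible with its exponent.

**Proposition 2.3.** *For every $k\ge3$ there is a compact finite link $\sigma_k\in C^\infty$ with $S(\sigma_k)=\{k,k+1,k+2,\dots\}$.*

Both propositions are proved in Appendix A.

**Example 2.4.**

(i) The even link $\sigma(z)=z^2e^{-z^2}$ has exponent $4$ [DPLB24]. Gaussian integration gives $\sqrt{6!}\,\mathbb E[\sigma(Z)h_6(Z)]=80/(27\sqrt3)\neq0$. Hence $S(\sigma)=\{4,6,8,\dots\}$.

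(ii) Let $Y=\pm1$ with $\mathbb E[Y\mid Z]=f(Z)$, where $f$ is odd and orthogonal to $h_1$ but not to $h_3$. Then $k^\star=3$ and $4\notin S$.

## 3 An Exact Reduction under Label Noise

### 3.1 Universality

**Theorem 3.1 (Exact Reduction).** *Let $\sigma$ be a finite link with $k^\star(\sigma)\ge3$, and let $P$ be its model. Let $Q$ be a compact model with $S(Q)\subseteq S(P)$. There are constants $M$ and $c>0$, depending only on $\sigma$ and $Q$, such that for every $\varepsilon\in(0,1]$ and every $d$ there is an exact reduction with $M$ inputs from $P^\varepsilon$ to $Q^{\varepsilon'}$, where $\varepsilon'=c\,\varepsilon^{2M}$.*

*The reduction has the form (1) and runs in time $O(d)$. The rule that draws $a$ and $Y'$ does not depend on $d$.*

The proof is in Appendix B. Since $w$ is preserved, the reduction applies to any prior on $w$ and any measure of accuracy. It also maps the null law $N(0,I_d)\otimes P_Y$ to $N(0,I_d)\otimes Q_Y$, so it applies to detection.

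Say that a model $P$ has the *full gap* if there is a constant $\varepsilon>0$ such that, for every $\delta>0$, no polynomial-time algorithm learns $P^\varepsilon$ from $O(d^{k^\star/2-\delta})$ samples. Applying Theorem 3.1 to disjoint blocks of $M$ samples, together with Propositions 2.2 and 2.3, gives the following.

**Corollary 3.2 (Universality).** *Let $k\ge3$.*

1. *Every compact model of exponent $k$ has the full gap if and only if the single link $\sigma_k$ does.*
2. *Let two compact finite links of exponent $k$ have the same semigroup. If one is learnable in polynomial time from $O(n(d))$ samples at every constant noise level, then so is the other.*
3. *Suppose some finite link of exponent $k$, at some constant noise level, is not learnable in polynomial time from $O(n(d))$ samples. Then the same holds for every even compact model of sufficiently large exponent.*

Likewise, if $z^2e^{-z^2}$ has the full gap, then so does every even compact model of exponent $4$.

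### 3.2 From Signed Mixtures to Reductions

Let $F$ be the set of labels whose level set is finite. Given labels $y\in F^m$ and a unit vector $a$, the projection $w\cdot X'$ takes finitely many values. The reduction guesses one of them and labels $X'$ as $Q$ would label that value.

The guess is exactly right with constant probability. When $a$ is uniform on the sphere, the wrong guesses contribute a continuous error. We cancel this error exactly, by slightly biasing the labels that would otherwise be pure noise.

To do so we need to know which errors can be cancelled. Let $F_L$ be the set of $y\in F$ such that $\mu_y$ is supported in $\{1/L\le|z|\le L\}$. A *weight of size $L$* is a family $\theta=(\theta_m)_{3\le m\le L}$ of measurable functions on $\mathbb R^m\times S^{m-1}$ that vanish outside $F_L^m\times S^{m-1}$ and satisfy $\sum_m\sup|\theta_m|\le L$. Define
$$\mathcal A\theta=\sum_m\mathbb E\big[\theta_m(\mathbf Y,A)\,\nu_{\mathbf Y,A}\big],$$
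where in the $m$-th term $\mathbf Y\sim P_Y^{\otimes m}$ and $A\sim\mathrm{Unif}(S^{m-1})$ are independent.

For $m\geq3$, the variable $A\cdot v$ has density at most $C_m/|v|$. Hence $\mathcal A\theta\in L^\infty_c$. Let $V$ be the vector space of all $\mathcal A\theta$, over all sizes. The key step is that (3) is the only constraint on $V$.

**Proposition 3.3 (Exact Representation).** *For a finite link with $k^\star\ge3$ and semigroup $S$,*
$$V=H:=\Big\{f\in L^\infty_c:\ \int f h_j\,dz=0\ \text{ for all } j\notin S\cup\{0\}\Big\}.$$

The proof follows the classical scheme for generalized Radon transforms [GS77], in which an operator is first inverted up to a compact error. This leaves a finite-dimensional space of obstructions. We show that this space is stable under a derivative, and then identify it using (2).

## 4 Lower Bounds for Reductions

We now allow arbitrary reductions, which need not be linear or efficient.

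**Theorem 4.1 (Converse).** *Let $P$ be a compact model of exponent $k\ge3$, and let $Q$ be any model. Suppose that, as $d\to\infty$, there are reductions from $P$ to $Q$ with $o(\sqrt d)$ inputs and error $o(1)$. Then $S(Q)\subseteq S(P)$ and $\|\zeta_k^Q\|_\infty\le\|\zeta_k^P\|_\infty$.*

For a noisy compact finite link and a compact target, Theorems 3.1 and 4.1 give a dichotomy. If the semigroups are nested, $O(1)$ inputs suffice for an exact reduction to a noisy version of the target. Otherwise $\Omega(\sqrt d)$ inputs are needed at every constant noise level.

The second conclusion shows that noise in the target cannot be avoided in general. Indeed, $P^\varepsilon$ does not reduce in this way to $P^{\varepsilon'}$ for any $\varepsilon'>\varepsilon$.

In NGCA, one observes only $X=Zw+(I-ww^\top)\xi$, where $Z\sim\mu$ is not Gaussian.

**Theorem 4.2 (NGCA).** *Let $\mu$ have finite moments of all orders. Suppose the first moment at which it differs from $\gamma$ has even order $k\ge4$. Then there is no reduction with $o(\sqrt d)$ inputs and error $o(1)$ from NGCA with law $\mu$ to any fixed single-index model.*

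This covers every symmetric non-Gaussian $\mu$ with unit variance and finite moments, including the Gauss–Hermite pancakes of [DKS17]. It answers the question of [DPLB24] negatively for reductions of this form. It does not exclude reductions that change $w$, use more inputs per output, or produce a signal that vanishes with $d$.

Some hypothesis on $\mu$ is needed. If $\mu$ and its reflection average to $\gamma$, then $(YX,Y)$ with a uniform sign $Y$ is a single-index sample; see also [DH24, Section 6.3.2]. Both theorems are proved in Appendix C.

## 5 Extension to Arbitrary Models

With input noise, neither model needs any regularity.

**Theorem 5.1.** *For every model $P$ there are $c,J_0>0$ with the following property. Let $Q$ be any model with $S(Q)\subseteq S(P)$, let $r\in(0,1]$, and let $J\ge J_0$ be an integer. Then $U_rP$ reduces to $U_\rho Q$, where $\rho=cr/J^5$, with $J$ inputs, error $2^{-J/3}$ and running time $d\cdot\mathrm{poly}(J)$.*

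Let $\alpha(P)$ be the infimum of the $\alpha$ for which there are a constant $C$ and an algorithm that, uniformly in the given $r\in(0,1]$, learns $U_rP$ from $(C/r)^Cd^\alpha$ samples in time $\mathrm{poly}(d/r)$.

**Corollary 5.2.** *If $S(Q)\subseteq S(P)$, then $\alpha(P)\le\alpha(Q)$. In particular, $\alpha(P)$ depends only on $S(P)$.*

Both statements are proved in Appendix D.

## 6 Conclusions

We have shown that the conjectured hardness of noisy single-index models does not depend on the fine structure of the link. At each exponent, hardness of one link implies hardness of all compact models under label noise, and of all models under input noise. A noise-tolerant algorithm that beats the $d^{k^\star/2}$ rate polynomially for any of them would do so for $\sigma_{k^\star}$ as well.

These results compare problems, and do not prove that any one of them is hard. The constants in Theorem 3.1 come from a compactness argument and are not explicit. It remains open whether the full gap for $\sigma_k$ follows from a standard cryptographic assumption, and whether reductions acting jointly on the whole dataset can bypass the semigroup condition.

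## A Proofs of Section 2

**Proof of Proposition 2.2.** For $|T|\le1$, the function $f(z)=\mathbb E[T(Y)\mid Z=z]$ has Hermite coefficients $f_j=\mathbb E[T(Y)\zeta_j(Y)]$. The model is even exactly when all such $f$ are even, that is, when $D(P)$ contains only even integers.

It remains to exclude that every element of $D(P)$ is divisible by $p$, where $p$ is an odd prime or $p=4$. We use the argument behind Hardy's uncertainty principle [Har33]. Choose $T$ so that $f$ is not constant, and set
$$\Phi(t)=\int f(z)\gamma(z-t)\,dz=\sum_jf_j\,t^j/\sqrt{j!}.$$
This entire function satisfies $|\Phi(t)|\le e^{(\operatorname{Im}t)^2/2}$ and $\Phi(e^{2\pi i/p}t)=\Phi(t)$.

If $p$ is odd, then $|\Phi|\le1$ on $p$ lines that cut the plane into sectors of angle $\pi/p<\pi/2$. By Phragmén–Lindelöf, $\Phi$ is bounded.

If $p=4$, then also $|\Phi(t)|\le e^{(\operatorname{Re}t)^2/2}$. For $\delta>0$, we have $|\Phi(t)e^{i\delta t^2}|\le1$ on the positive real axis and on $\{0\le\operatorname{Re}t\le2\delta\operatorname{Im}t\}$. The rest of the first quadrant is a sector of angle less than $\pi/2$, so the bound holds there too. Letting $\delta\to0$ and rotating shows that $\Phi$ is bounded.

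In both cases $\Phi$ is constant, a contradiction. ∎

**Proof of Proposition 2.3.** For distinct nodes $z=(z_1,\dots,z_k)$, let $p_i(z)$ be the $\gamma$-integral of the $i$-th Lagrange polynomial. The measure $\mu^z=\sum_ip_i(z)\delta_{z_i}$ agrees with $\gamma$ on polynomials of degree less than $k$. Its weights are positive near the roots of $h_k$, by Gauss–Hermite quadrature.

For $j\ge k$, the rational function $R_j(z)=\int h_j\,d\mu^z$ is not identically zero. Indeed, fix generic $z_2,\dots,z_k$ and let $z_1\to\infty$. Then $p_1\sim cz_1^{1-k}$ with $c\ne0$, while the other weights stay bounded, so $R_j$ is unbounded. We may therefore choose $z^\circ$ with positive weights and $R_j(z^\circ)\ne0$ for $k\le j<2k$.

As in [DPLB24], solve $z_i'(t)=p_i(z(t))/\gamma(z_i(t))$ with $z(0)=z^\circ$, for $|t|\le\tau$. Take $\tau$ so small that the intervals $z_i([-\tau,\tau])$ are disjoint, and the $p_i$ and $R_k,\dots,R_{2k-1}$ keep their signs.

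Let $\beta$ be a smooth even function, supported in $[-\tau,\tau]$ and strictly decreasing on $[0,\tau]$. Set $\sigma_k(z_i(t))=\beta(t)$, and $\sigma_k=0$ elsewhere. This link is smooth, compact and finite.

Since $\gamma(z_i)\,dz_i=p_i\,dt$, the posterior at a nonzero label $\beta(t)$ is $(\mu^{z(t)}+\mu^{z(-t)})/2$. At these labels, $\zeta_j=0$ for $1\le j<k$ and $\zeta_j\ne0$ for $k\le j<2k$. Finally, $\mathbb E\zeta_j(Y)=0$ gives $\zeta_j(0)=0$ for $1\le j<k$. ∎

## B Proofs of Section 3

### B.1 Preliminaries

Fix $\sigma$ as in Theorem 3.1, and write $D$ and $S$ for $D(P)$ and $S(P)$. Since $\sigma$ is not constant, $P_Y(F)>0$.

After discarding a null set of labels, each $\mu_y$ with $y\in F$ is supported in $\sigma^{-1}(y)\setminus\{0\}$ and has mean $0$ and variance $1$. It is symmetric if $\sigma$ is even. In particular, $F=\bigcup_LF_L$. We use three elementary facts.

**(F1)** If $j\in D$, then $\zeta_j\ne0$ on a subset of $F$ of positive probability. This holds because $\mathbb E\zeta_j(Y)=0$ and there is at most one exceptional label.

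**(F2)** Suppose $u(y)$ is an atom of $\mu_y$ of mass at least $1/L$ for all $y\in B$. Then $\Pr(Y\in B,\ u(Y)\in E)\le L\,\mathbb E\mu_Y(E)=L\gamma(E)$ for every Borel set $E$.

**(F3)** If $\sigma$ is not even, then with positive probability $Y\in F$ and $\mu_Y$ has an atom $u$ such that $-u$ is not an atom. Indeed, $\{z:\sigma(z)\ne\sigma(-z)\}$ is symmetric and has positive measure, and on this set at least one of the two values is not exceptional. So with positive probability we can take $u=Z$.

Let $\mathcal E$ be the space of even functions in $L_c^\infty$ if $\sigma$ is even, and $\mathcal E=L^\infty_c$ otherwise. Let $\mathcal E_R$ be the Banach subspace of functions supported in $[-R,R]$. By (3), $V\subseteq H$. Also $H\subseteq\mathcal E$, because a compactly supported function with vanishing odd moments is even.

### B.2 Guessing the Projection

**Lemma B.1.** *For every $R>0$ and integer $r\geq 1$ there exist:*

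- *integers $m,L$ and a set $B\subseteq F_L^m$;*
- *a vector $u(y)=(u_1(y_1),\dots,u_m(y_m))$, where for $y\in B$ each $u_i(y_i)$ is an atom of $\mu_{y_i}$ of mass at least $1/L$;*
- *a function $\theta^\circ$ with $0\le\theta^\circ(y,a)\le C\,1_B(y)\prod_ia_i^2$;*
- *a compactly supported kernel $K\in C^r([-R,R]\times\mathbb R)$ with $K(z,\cdot)\in\mathcal E$;*

*such that, for all $f\in\mathcal E_R$,*
$$\mathbb E\big[\theta^\circ(\mathbf Y,A)\,f(A\cdot u(\mathbf Y))\,\nu_{\mathbf Y,A}\big]=f+Kf,\qquad Kf:=\int f(z)K(z,\cdot)\,dz.\tag{4}$$
*In particular, $f+Kf\in V$.*

**Proof.** Take $m\ge\max(4R^2+2,\,2r+6)$. Let $u_2$ be an atom of smallest modulus. Let $u_3$ be an atom as in (F3) if $\sigma$ is not even, and any atom otherwise. Let every other $u_i$ be an atom of largest modulus. Such an atom has modulus at least $1$, so $|u|\ge\sqrt{m-2}\ge2R$.

Let $p_y=\bigotimes_i\mu_{y_i}$, and suppose that $v=cu$ is an atom of $p_y$. The first coordinate gives $|c|\le1$ and the second gives $|c|\ge1$. If $\sigma$ is not even, the third coordinate excludes $c=-1$. If $\sigma$ is even, then $u$ and $-u$ have equal mass.

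Let $B$ be the set of $y\in F_L^m$ such that $u(y)$ is defined, each $u_i$ has mass at least $1/L$, and every atom $v\ne\pm u$ of $p_y$ is at distance at least $1/L$ from the line $\mathbb Ru$. For large $L$, this set has positive probability.

Weight the uniform measure on $S^{m-1}$ by $\chi(a)=\prod_ia_i^2$. Under this measure, let $q_y$ be the density of $a\cdot u$. For an atom $v\neq\pm u$, let $q_{y,v}$ be the density of $(a\cdot u,a\cdot v)$. With $\Gamma$ the Gram matrix of $(u,v)$,
$$q_y(z)=\pi_y(z)\big(1-z^2/|u|^2\big)_+^{(m-3)/2},\qquad q_{y,v}(x)=\pi_{y,v}(x)\big(1-x^\top\Gamma^{-1}x\big)_+^{(m-4)/2}.$$
Here $\pi_y$ and $\pi_{y,v}$ are polynomials of degree at most $2m$, obtained by averaging $\chi$ over the remaining directions. On $B$, their coefficients and the entries of $\Gamma^{\pm1}$ are uniformly bounded. Since $(m-4)/2\geq r+1$, the $q_{y,v}$ are uniformly bounded in $C^r$, with supports in a common compact set.

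For $|z|\leq R$, the slice $\{a\in S^{m-1}:a\cdot u=z\}$ is a sphere of positive radius that lies in no coordinate hyperplane. Hence $q_y(z)>0$. By compactness in $(u,z)$, $q_y$ is bounded below on $[-R,R]$, uniformly in $y\in B$.

Write $\bar p_y=p_y(\{u,-u\})\ge L^{-m}$, and define
$$\theta^\circ(y,a)=\frac{1_B(y)\,1_{|a\cdot u|\le R}\ \chi(a)}{\Pr(B)\,\bar p_y\,q_y(a\cdot u)}.$$
Expand $\nu_{y,a}=\sum_vp_y(v)\delta_{a\cdot v}$ in the left side of (4). The atoms $\pm u$ contribute $f$, since $f$ is even whenever $-u$ is an atom. The other atoms contribute $Kf$, where
$$K(z,z')=\mathbb E\Big[\sum_{v\ne\pm u}\frac{p_{\mathbf Y}(v)\,q_{\mathbf Y,v}(z,z')}{\bar p_{\mathbf Y}\,q_{\mathbf Y}(z)}\ \Big|\ \mathbf Y\in B\Big].$$
This kernel is $C^r$ by dominated convergence. If $\sigma$ is even, pairing $v$ with $-v$ shows that it is even in $z'$. ∎

### B.3 Shrinking the Support

The operator $K$ enlarges supports. The next lemma compensates for this.

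**Lemma B.2.** *There is $R_0$ such that, for every $R$, there is a bounded linear map $\Pi:\mathcal E_R\to\mathcal E_{R_0}$ with $f-\Pi f\in V$ for all $f\in\mathcal E_R$.*

**Proof.** We treat functions of each parity $s\in\{+,-\}$ separately. The case $s=-$ arises only when $\sigma$ is not even.

Let $\mu_y^+$ and $\mu_y^-$ be the even and odd parts of $\mu_y$. Let $\tau_{y,a}$ be the image of $\mu^s_{y_1}\otimes\mu^+_{y_2}\otimes\dots\otimes\mu^+_{y_m}$ under $v\mapsto a\cdot v$. It has parity $s$. It is also a signed average of the measures $\nu_{y,a'}$, where $a'$ ranges over the sign changes of $a$. Hence $\mathbb E[\theta(\mathbf Y,A)\tau_{\mathbf Y,A}]\in V$ for every bounded $\theta$ supported on $F_L^m\times S^{m-1}$.

For $e\in\{s,+\}$, the measure $\mu_Y^e$ is nonzero on a subset of $F$ of positive probability, by (F3). Let $b^e(y)>0$ be its rightmost atom. Choose $L$ and sets $B^e\subseteq F_L$ of positive probability on which this atom has mass at least $1/L$ in absolute value, and all atoms other than $\pm b^e$ have modulus at most $b^e-1/L$. Let $\beta^e$ be a point in the support of the law of $b^e(Y)$ given $Y\in B^e$. Take $R_0$ larger than all the $\beta^e$.

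Fix $z_0\ge R_0$. Choose $m\ge3$ so that $u^\circ=(\beta^s,\beta^+,\dots,\beta^+)$ has norm greater than $z_0$. On the arc from the first basis vector to $u^\circ/|u^\circ|$, there is an interior point $a^\circ$ with $a^\circ\cdot u^\circ=z_0$. Its entries are positive, and it is not parallel to $u^\circ$.

Let $O=\{a\in S^{m-1}:a_i>a_i^\circ/2\ \text{for all }i\}$, and let $q_u$ be the density of $A\cdot u$ on the event $A\in O$. The map $a\mapsto a\cdot u^\circ$ is a submersion at $a^\circ$. By the implicit function theorem, there are $c,\eta>0$ such that $q_u\ge c$ on $I=[z_0-\eta,z_0+\eta]$ whenever $|u-u^\circ|\le\eta$. We may assume $\eta<z_0$ and $\eta\le\min_ia_i^\circ/(4L)$.

Let $u(y)=(b^s(y_1),b^+(y_2),\dots,b^+(y_m))$, and let $p_y$ be its signed mass in the product measure. The set
$$B=\{y\in B^s\times(B^+)^{m-1}:|u(y)-u^\circ|\le\eta\}$$
has positive probability. For $f$ of parity $s$ supported in $\{|z|\le z_0+\eta\}$, put
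$$\theta(y,a)=\frac{1_B(y)\,1_O(a)\,(f1_I)(a\cdot u(y))}{\Pr(B)\,p_y\,q_{u(y)}(a\cdot u(y))}.$$
This is linear in $f$ and bounded by $C\|f\|_\infty$.

In $\mathbb E[\theta\,\tau_{\mathbf Y,A}]$, the atoms $\pm u$ contribute exactly $f1_{I\cup-I}$. On the support of $\theta$, every other atom $v$ satisfies
$$|a\cdot v|\le a\cdot u-\min_ia_i/L\le z_0-\eta.$$
So $f\mapsto f-\mathbb E[\theta\,\tau_{\mathbf Y,A}]$ is a bounded linear map that lowers the radius of the support from $z_0+\eta$ to $z_0-\eta$. It preserves the parity and changes $f$ by an element of $V$.

Consider the infimum of the radii reachable from $R$ by finitely many such maps. If it were some $z_0\ge R_0$, one more step would lower it. Hence it is less than $R_0$. ∎

### B.4 Proof of Proposition 3.3

Let $N$ be the space of linear functionals on $\mathcal E$ that vanish on $V$. It suffices to show that every $\Lambda\in N$ vanishes on $H$.

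**Step 1: $N$ is finite-dimensional.** Let $R\ge R_0$. By Arzelà–Ascoli, the operator $K$ of Lemma B.1 is compact from $\mathcal E_R$ to some $\mathcal E_{R'}$. By Lemmas B.1 and B.2, the operator $I+\Pi K$ on $\mathcal E_R$ has range contained in $V$.

By the Riesz–Schauder theorem, this range is closed and has finite codimension. So every $\Lambda\in N$ is continuous on each $\mathcal E_R$. Since $\mathcal E=V+\mathcal E_{R_0}$, we also get $\dim N<\infty$.

**Step 2: the elements of $N$ are smooth functions.** For $f\in\mathcal E_R$,
$$\Lambda(f)=-\Lambda(Kf)=\int f\varphi\,dz,\qquad\varphi(z)=-\Lambda(K(z,\cdot)).$$
The function $\varphi$ is $C^r$. If $\sigma$ is even, replace $\varphi$ by its even part. Then $\Lambda$ determines $\varphi$ on $(-R,R)$. As $R$ and $r$ are arbitrary, $\Lambda$ is integration against a single $\varphi\in C^\infty(\mathbb R)$.

By the definition of $V$ and continuity in $a$, we may identify $N$ with the space of smooth $\varphi$, even if $\sigma$ is even, such that
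$$\int\varphi\,d\nu_{y,a}=0\quad\text{for all }m\ge3,\ \text{almost all }y\in F^m,\ \text{and all }a\in S^{m-1}.\tag{5}$$

**Step 3: $N$ is stable under a derivative.** Let $\ell$ be the least order at which the moment of $\mu_Y$ is not almost surely constant on $F$. It exists, since otherwise these $\mu_y$ would all coincide and $\gamma$ would have an atom. It is even if $\sigma$ is even.

Let $\varphi\in N$. By Fubini, for almost every $y\in F^m$, (5) holds at $(y,y')$ for almost every $y'\in F$. Choose two such labels $y',y''$ whose moments agree below order $\ell$ and differ at order $\ell$. Apply (5) to the unit vector $(\sqrt{1-b^2}\,a,\,b)$ and subtract. As $b\to0$, Taylor's formula gives
$$0=\iint\varphi\big(\sqrt{1-b^2}\,t+bz\big)\,d\nu_{y,a}(t)\,d(\mu_{y'}-\mu_{y''})(z)=c\,b^\ell\int\varphi^{(\ell)}d\nu_{y,a}+o(b^\ell),$$
with $c\ne0$. Hence $\varphi^{(\ell)}\in N$.

Since $\dim N<\infty$, the function $\varphi$ solves a nontrivial linear differential equation with constant coefficients. In particular, $|\varphi(z)|\le Ce^{C|z|}$.

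**Step 4: identification.** Write $\varphi=\sum_n\varphi_nh_n$ in $L^2(\gamma)$. Fix $m\geq1$, a vector $a\in\mathbb R^m$ with $|a|\le1$, and functions $|T_i|\le1$ that vanish outside $F$.

Append to $a$ a further $m'$ coordinates, each equal to $\sqrt{(1-|a|^2)/m'}$. Integrate (5) against $\prod_{i\le m}T_i(y_i)$, with the appended labels conditioned to lie in $F$. Given $Y\in F$, the variable $Z$ is sub-Gaussian with mean $0$ and variance $1$. So the appended sum converges in law to $\sqrt{1-|a|^2}\,G$ as $m'\to\infty$, with uniformly bounded exponential moments. Therefore
$$0=\mathbb E\Big[\prod_iT_i(Y_i)\int\varphi\,d\nu_{\mathbf Y,a}\Big]=\sum_n\varphi_n\,p_n(a),\qquad p_n(a):=\mathbb E\Big[\prod_iT_i(Y_i)\int h_n\,d\nu_{\mathbf Y,a}\Big].$$

By (2), $p_n$ is a homogeneous polynomial of degree $n$. It is bounded by $1$ on the unit sphere. Replacing $a$ by $ta$ and comparing powers of $t$ shows that each $\varphi_np_n$ vanishes identically.

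Taking $T_i=1_F$ gives $\varphi_0=0$. If $n=\alpha_1+\dots+\alpha_m$ with $\alpha_i\in D$, take $T_i=1_F\operatorname{sign}\zeta_{\alpha_i}$. By (2) and (F1), the coefficient of $\prod_i a_i^{\alpha_i}$ in $p_n$ is positive, so $\varphi_n=0$.

Thus $\varphi_n=0$ for all $n\in S\cup\{0\}$. For $f\in H$ we have $f/\gamma\in L^2(\gamma)$, and Parseval's identity gives $\Lambda(f)=\sum_n\varphi_n\int fh_n\,dz=0$. ∎

We need the following uniform version.

**Lemma B.3.** *Let $(f_t)_{t\in\mathbb R}$ be a measurable family of continuous functions in $H$, uniformly bounded and supported in a common interval $[-R,R]$. Then $f_t=\mathcal A\theta_t$ for weights $\theta_t$ of one common size, jointly measurable in $(t,y,a)$.*

**Proof.** The continuous functions in $H$ supported in $[-R,R]$ form a separable Banach space. By Proposition 3.3, it is the union of the convex symmetric sets $W_L$ of its elements that have a weight of size $L$. By Baire's theorem and scaling, the closure of some $W_L$ contains the unit ball.

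Choose a sequence $e_i=\mathcal A\theta^{(i)}$ that is dense in $W_L$, with each $\theta^{(i)}$ of size $L$. Every $f$ in the unit ball equals $\sum_{l\ge0}2^{-l}e_{i_l(f)}$, where $i_l(f)$ is the first index that leaves a remainder of norm at most $2^{-l-1}$. These indices are Borel functions of $f$. The weight $\sum_l2^{-l}\theta^{(i_l(f))}$ has size $2L$ and represents $f$. Rescaling gives the claim. ∎

### B.5 Proof of Theorem 3.1

The posteriors of $P^\varepsilon$ are $\varepsilon\mu_y+(1-\varepsilon)\gamma$. Let $\nu^\varepsilon_{y,a}$ be the corresponding version of $\nu_{y,a}$. For $I\subseteq[m]$, let $a_I$ be $a$ with the coordinates outside $I$ set to zero. Expanding the product of the posteriors gives
$$\nu^\varepsilon_{y,a}=\sum_I\varepsilon^{|I|}(1-\varepsilon)^{m-|I|}\,\nu_{y,a_I},\qquad \nu_{y,a}=\sum_I\varepsilon^{-|I|}(1-1/\varepsilon)^{m-|I|}\,\nu^\varepsilon_{y,a_I}.\tag{6}$$

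**Signed relabelings.** Let $\omega$ be randomness independent of the data, and let $b=b(\omega)$ be a coefficient vector with $|b|\le1$. Let $\Theta(y,\omega;dy')$ be a signed kernel satisfying
$$|\Theta|(\mathbb R)\le C,\qquad\Theta\ge-C\,Q_Y.\tag{7}$$
Call the signed measure $\mathbb E[\nu^\varepsilon_{\mathbf Y,b}\otimes\Theta]$ on $\mathbb R^2$ *attainable*. Positive multiples of attainable measures are attainable. So are finite sums, by choosing a summand at random and rescaling its kernel.

It suffices to show that $Q$ is attainable. Indeed, let $\varepsilon'\le1/(2C)$, form $X'$ by (1) with coefficients $b$, and draw $Y'$ from
$$\big(1-\varepsilon'\Theta(\mathbb R)\big)Q_Y+\varepsilon'\Theta.$$
By (7), this is a probability measure. Since $b$ is independent of the labels, $\mathbb E\nu^\varepsilon_{\mathbf Y,b}=\gamma$. Also $\mathbb E[\Theta(\mathbb R)\nu^\varepsilon_{\mathbf Y,b}]$ is the first marginal of $Q$, which is $\gamma$. So $(w\cdot X',Y')$ has law $(1-\varepsilon')\gamma\otimes Q_Y+\varepsilon'Q=Q^{\varepsilon'}$.

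The second identity in (6) gives a useful rule:
$$\text{if }|\Theta|\le C\,Q_Y,\text{ then }\mathbb E[\nu_{\mathbf Y,b}\otimes\Theta]\text{ is attainable.}\tag{8}$$

**The guess.** Choose $R>1$ so that $Q(\cdot\mid z)=Q_\infty$ for $|z|\ge R-1$. Then $Q_\infty$ has a bounded density $q_\infty$ with respect to $Q_Y$. Let $\psi:\mathbb R\to[0,1]$ be continuous and even, equal to $1$ on $[-R+1,R-1]$, and supported in $[-R,R]$.

Apply Lemma B.1 with $r=1$, and define
$$\Theta^\circ(y,a;\cdot)=\theta^\circ(y,a)\,(\psi\gamma)(a\cdot u(y))\;Q\big(\cdot\mid a\cdot u(y)\big),\qquad J^\circ=\mathbb E[\nu_{\mathbf Y,A}\otimes\Theta^\circ].$$

We claim that $J^\circ$ is attainable. By (6),
$$\varepsilon^mJ^\circ=\mathbb E[\nu^\varepsilon_{\mathbf Y,A}\otimes\Theta^\circ]-\sum_{I\ne[m]}\varepsilon^{|I|}(1-\varepsilon)^{m-|I|}\,\mathbb E[\nu_{\mathbf Y,A_I}\otimes\Theta^\circ].$$
The first term is attainable because $\Theta^\circ$ is nonnegative and has bounded mass.

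For $I\neq[m]$, pick $i\notin I$. The measure $\nu_{\mathbf Y,A_I}$ does not depend on $Y_i$, so we may average $\Theta^\circ$ over $Y_i$. Condition on $A$ and the other labels. By (F2), on the event $\mathbf Y\in B$ the guess $A\cdot u(\mathbf Y)$ has Lebesgue density at most $L/|A_i|$. Since $\theta^\circ\le CA_i^2$,
$$0\le\mathbb E_{Y_i}\Theta^\circ\le CL\int\gamma(z)\,Q(\cdot\mid z)\,dz=CL\,Q_Y.$$
By (8), the negative of each remaining term is attainable. This proves the claim.

**The correction.** For a Borel set $E$, apply (4) to $f(z)=\psi(z)\gamma(z)Q(E\mid z)$. This function lies in $\mathcal E_R$: if $\sigma$ is even, then so is $Q$, by Proposition 2.2 and $S(Q)\subseteq S$. Writing $\mu'_{y'}$ for the posteriors of $Q$, we obtain
$$J^\circ(dz',dy')=\psi(z')\,Q(dz',dy')+\Big(\int K(z,z')\psi(z)\,\mu'_{y'}(dz)\Big)dz'\,Q_Y(dy').$$
Since $(1-\psi)Q=(1-\psi)\,\gamma\otimes Q_\infty$, it follows that
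$$Q=J^\circ+\gamma\otimes Q_\infty+f_{y'}(z')\,dz'\,Q_Y(dy'),\tag{9}$$
where
$$f_{y'}=-q_\infty(y')\,\psi\gamma-\int K(z,\cdot)\psi(z)\,\mu'_{y'}(dz).$$

The functions $f_{y'}$ are continuous and uniformly bounded, with supports in a common compact set. Let $j\notin S\cup\{0\}$. Then $h_j$ integrates to zero against $Q(\cdot\times E)$ by hypothesis, against $J^\circ(\cdot\times E)$ by (3), and against $\gamma$. Hence $f_{y'}\in H$ for almost every $y'$.

By Lemma B.3, $f_{y'}=\mathcal A\theta_{y'}$ with weights of bounded size. The last term of (9) is therefore a finite sum of measures of the form (8), with $\Theta=\theta_{y',m}(\mathbf Y,A)\,Q_Y(dy')$. The middle term is attainable with $b=0$. Hence $Q$ is attainable.

The number $M$ of inputs and the number of summands do not depend on $\varepsilon$. Dividing by $\varepsilon^m$ and applying (8) each cost a factor of at most $C\varepsilon^{-M}$ in (7). We may thus take $\varepsilon'=c\,\varepsilon^{2M}$. ∎

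## C Proofs of Section 4

We show that any reduction with few inputs is asymptotically linear. In the next lemma, the source is any law of $(Z,Y)$ whose posteriors have mean $0$, variance $1$, and moments of each order bounded uniformly in $y$. The marginal of $Z$ need not be Gaussian.

This includes NGCA, with a constant label. It also includes compact models with $k^\star\ge3$, since outside a fixed interval their posteriors are at most a constant multiple of $\gamma$.

**Lemma C.1.** *Suppose the source reduces to $Q$ with $m=o(\sqrt d)$ inputs and error $o(1)$. Then for each $d$ there is a random triple $(\mathbf Y,a,Y')$, with $|a|\le1$, having the following property. If $Z'$ has conditional law $\nu_{\mathbf Y,a}$ given the triple, then $(Z',Y')$ converges in law to $Q$.*

**Proof.** Draw $w$ uniformly. Let $\mathbf X\in\mathbb R^{m\times d}$ be the matrix of inputs, and set $z=\mathbf Xw$ and $W=\mathbf X\mathbf X^\top$.

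Given $(\mathbf Y,z)$, the pair $(\mathbf X,w)$ is distributed as a Gaussian matrix and an independent uniform vector, conditioned on $\mathbf Xw=z$. So, given $(\mathbf X,\mathbf Y,z)$, the vector $w$ is uniform on $\{w\in S^{d-1}:\mathbf Xw=z\}$. By Bayes' formula, the law of $\mathbf X$ given $(\mathbf Y,z)$ has density
$$\varrho=\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\cdot\frac{(1-z^\top W^{-1}z)_+^{(d-m-2)/2}}{\sqrt{\det W}}\cdot(2\pi)^{m/2}e^{|z|^2/2}$$
with respect to the Gaussian law. By continuity in $z$, these statements hold for every $z$.

For a Gaussian matrix, $\det W$ is distributed as a product of independent variables $\chi^2_d,\dots,\chi^2_{d-m+1}$, and $z^\top W^{-1}z$ is distributed as $|z|^2/\chi^2_{d-m+1}$. For $|z|^2\le Cm$, Stirling's formula and Chebyshev's inequality give
$$\log\varrho=O_{\Pr}\big(m^2/d+m/\sqrt d\big)=o_{\Pr}(1).$$
Since $\mathbb E\varrho=1$, we get $\mathbb E|\varrho-1|\to0$, uniformly over such $z$. Moreover $\mathbb E|z|^2=m$. Hence the law of $(\mathbf X,\mathbf Y,z)$ is within total variation $o(1)$ of the *decoupled* law, under which $\mathbf X$ is independent of $(\mathbf Y,z)$.

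Let $(X',Y')$ be the output of the reduction, and let $\Pi_{\mathbf X}$ project onto the row space of $\mathbf X$. Set
$$a=W^{-1}\mathbf XX',\qquad b=|(I-\Pi_{\mathbf X})X'|/\sqrt d.$$
We have $\Pi_{\mathbf X}w=\mathbf X^\top W^{-1}z$. The remaining component of $w$ has norm $1-o_{\Pr}(1)$, and its direction is uniform given $(\mathbf X,\mathbf Y,z,X',Y')$. The accuracy of the reduction gives $|X'|^2/d\to1$ in probability. Therefore
$$w\cdot X'=a\cdot z+bG+o_{\Pr}(1),$$
with $G\sim\gamma$ independent of $(\mathbf X,\mathbf Y,z,X',Y')$. Since $W/d\to I$ in operator norm, $|a|^2+b^2\to1$ in probability.

Now pass to the decoupled law. Given $(\mathbf Y,a,b,Y')$, the $z_i$ are independent with laws $\mu_{Y_i}$. Rescaling $(a,b)$ to unit length changes $a\cdot z+bG$ by $o_{\Pr}(1)$, and gives it conditional law $\nu_{\mathbf Y,a}$. ∎

By Rosenthal's inequality, the moments of each order of $\nu_{y,a}$ are bounded uniformly in $m$, $y$ and $a$. So, for every bounded continuous $T$ and every $j$,
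$$\mathbb E\Big[T(Y')\int h_j\,d\nu_{\mathbf Y,a}\Big]\longrightarrow\int T\,\zeta_j^Q\,dQ_Y.\tag{10}$$

**Proof of Theorem 4.1.** If $j\notin S(P)\cup\{0\}$, the left side of (10) vanishes by (3), so $\zeta_j^Q=0$. Thus $D(Q)\subseteq S(P)$, and hence $S(Q)\subseteq S(P)$.

For $j=k$, formula (2) gives $\int h_k\,d\nu_{y,a}=\sum_ia_i^k\zeta_k^P(y_i)$, which has modulus at most $\|\zeta_k^P\|_\infty$. By (10), $|\int T\zeta_k^Q\,dQ_Y|\le\|\zeta_k^P\|_\infty\int|T|\,dQ_Y$ for all such $T$. This proves the second claim. ∎

**Proof of Theorem 4.2.** Take $T=1$ and $j=k$ in (10). The first marginal of $Q$ is Gaussian, so
$$\Big(\int h_k\,d\mu\Big)\,\mathbb E\sum_ia_i^k\longrightarrow0.$$
The first factor is nonzero and $k$ is even. Hence $\max_i|a_i|\to0$ in probability. By the Berry–Esseen theorem, the Kolmogorov distance from $\nu_{\mathbf Y,a}$ to $\gamma$ tends to zero in probability. So $Q=\gamma\otimes Q_Y$, contradicting Definition 1.1. ∎

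## D Proofs of Section 5

**Proof of Theorem 5.1.** Every subsemigroup of $\mathbb N$ is finitely generated, so we may fix a finite set $D_0\subseteq D(P)$ that generates $S(P)$. Constants below depend only on $P$, and $J$ is sufficiently large.

*Isolating one degree.* Let $a$ be uniform on $[-1/2,1/2]$, and let $g\in D_0$. Let $\kappa_g$ be the polynomial of degree at most $J$ with $\mathbb E[\kappa_g(a)a^i]=1_{i=g}$ for $0\le i\le J$. It is found by solving a linear system.

On this interval, polynomials $p$ of degree at most $J$ satisfy Markov's inequality $\|p'\|_\infty\le2J^2\|p\|_\infty$. The Legendre expansion gives $\|p\|_\infty\le(J+1)\|p\|_2$. By duality, $\|\kappa_g\|_2\le(J+1)(2J^2)^g$, and hence $\|\kappa_g\|_\infty\le(8J^4)^g$.

Let $T_g=\operatorname{sign}\zeta_g^P$ and $t_i=\mathbb E_P[T_g(Y)h_i(Z)]$. Then $\sum_it_i^2\le1$ and $t_g>0$. From one sample $(X,Y)$ of $(U_rP)_w$, form
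$$\tilde X=aX+\sqrt{1-a^2}\,\xi,\qquad\theta=\frac{\kappa_g(a)\,T_g(Y)}{r^g\,t_g}.$$
The vector $\tilde X$ is standard Gaussian, $|\theta|\le(CJ^4/r)^g$, and
$$\mathbb E[\theta\mid\tilde X]=\sum_i\mathbb E[\kappa_g(a)a^i]\;r^{i-g}\,\frac{t_i}{t_g}\,h_i(w\cdot\tilde X).$$
Apart from $h_g(w\cdot\tilde X)$, only degrees $i>J$ appear. Their total $L^2$ norm is at most $(8J^4)^g2^{-J}/t_g\le2^{-J/2}$.

*Adding degrees.* For $j\in S(P)$ with $j\le J$, write $j=g_1+\dots+g_m$ with $g_l\in D_0$, so that $m\le J$. Build independent pairs $(\tilde X_l,\theta^{(l)})$ for these degrees, and set
$$X'=\frac1{\sqrt m}\sum_l\tilde X_l,\qquad\theta_j=\frac1{c_j}\prod_l\theta^{(l)},\qquad c_j=m^{-j/2}\sqrt{\frac{j!}{\prod_lg_l!}}\ \ge J^{-j/2}.$$
The Hermite generating function gives $\mathbb E[\prod_lh_{g_l}(w\cdot\tilde X_l)\mid X']=c_jh_j(w\cdot X')$. Therefore
$$\mathbb E[\theta_j\mid X']=(h_j+e_j)(w\cdot X'),\qquad\|e_j\|_2\le2J\cdot J^{j/2}\,2^{-J/2},\qquad|\theta_j|\le(CJ^{9/2}/r)^j.$$

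*Drawing the label.* By Jensen's inequality and Gaussian hypercontractivity, $\|\zeta_j^Q\|_{2J+2}\le(2J+1)^{j/2}$. Clip $\zeta_j^Q$ at $\pm2(2J+1)^{j/2}$ and subtract the mean, obtaining $\bar\zeta_j$. Then
$$|\bar\zeta_j|\le4(2J+1)^{j/2},\qquad\|\bar\zeta_j\|_2\le1,\qquad\|\zeta_j^Q-\bar\zeta_j\|_2\le(2J+1)^{j/2}\,2^{-J}.$$

The reduction chooses each $j\in S(P)\cap[1,J]$ with probability $2^{-j}$. It builds $(X',\theta_j)$ and draws $Y'$ from
$$\big(1+(2\rho)^j\,\theta_j\,\bar\zeta_j(y')\big)\,Q_Y(dy').$$
For $\rho=cr/J^5$ with $c$ small, this density lies in $[0,2]$, so it can be sampled by rejection. With the remaining probability, the reduction outputs a sample of $N(0,I_d)\otimes Q_Y$.

With respect to $N(0,I_d)\otimes Q_Y$, the output and the target have respective densities
$$1+\sum_{j\in S(P),\,j\le J}\rho^j\,\bar\zeta_j(y')\,(h_j+e_j)(w\cdot x')\qquad\text{and}\qquad1+\sum_{j\in S(P)}\rho^j\,\zeta_j^Q(y')\,h_j(w\cdot x').$$
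Since $\rho\sqrt{3J}\le1/2$, their $L^2$ distance is at most
$$\sum_{1\le j\le J}\big(\rho\sqrt{3J}\big)^j\big(2^{-J}+2J\,2^{-J/2}\big)+\sum_{j>J}\rho^j\le2^{-J/3}.$$
This bounds the total variation distance. ∎

**Proof of Corollary 5.2.** Suppose $U_\rho Q$ can be learned from $n=(C/\rho)^Cd^\alpha$ samples. Given $r$, apply Theorem 5.1 with $J=\lceil C'\log(2d/r)\rceil$, so that $n\le d^\alpha(J/r)^{O(1)}$.

For large $C'$, the total error $n2^{-J/3}$ tends to zero uniformly in $r$. The resulting learner for $U_rP$ runs in time $\mathrm{poly}(d/r)$. It uses $Jn\le(C_\delta/r)^{C_\delta}d^{\alpha+\delta}$ samples, for every $\delta>0$. Hence $\alpha(P)\le\alpha$. ∎
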